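\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries Minimax Triple Difference Estimators\\ under Hidden Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A triple difference design treats a unit when its group is eligible, its domain adopts the policy, and the policy is active in its period.
Existing theory assumes that untreated outcomes have no three-way interaction.
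We determine what can be learned when this interaction is an arbitrary bounded array and the three kinds of decisions depend on it in an unknown way.
The only restriction on selection is positivity.
With $n$ levels on each axis, the minimax error for the average treatment effect on the treated is of order $1$, $n^{-1/2}$ or $n^{-1}$, according as positivity holds on one, two or three axes.
With three such axes of sizes $n_1\le n_2\le n_3$, the exact order is $(n_1n_3)^{-1/2}+(n_1^2n_2)^{-1/2}$.
On identification, we show that these rates are limits of the design, by constructing worlds that produce the same data and whose effects differ by this much.
On estimation, we give one polynomial-time estimator that attains every rate without knowing which axes satisfy positivity.
It needs no rank or smoothness condition, and it is exact when the usual assumption holds.
For designs with $k$ axes we find the rate $n^{-(k-1)/2}$, and the rate for unequal sizes up to a logarithmic factor.
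Thus every difference after the first reduces the error due to hidden selection by a factor of $\sqrt n$.
\end{abstract}

\section{Introduction}

Triple differences compare eligible and ineligible groups, in adopting and non-adopting domains, in periods with and without a policy \citep{gruber}.
\citet{olden} stated the assumption under which this comparison identifies the average treatment effect on the treated (ATT).
\citet{akg} developed the semiparametric theory.
They gave weighting formulas and efficient, doubly robust estimators for panel data and for repeated cross-sections, where the treatment is the product $G\cdot D\cdot T$ of three indicators.

These results rest on \emph{parallel difference in trends}, which says that untreated outcomes have no interaction of group, domain and period.
Double robustness protects against errors in the nuisance functions, and offers nothing if this assumption fails.
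Yet researchers add a third difference because they fear selection on unobserved trends.
This leaves a basic question open: how much protection against such selection does the third difference provide?

We answer this question for designs with many groups, domains and periods.
The interaction may be any array with entries bounded by an unknown $\rho$.
Eligibility, adoption and timing may depend on the whole array, idiosyncratic shocks included, and on one another.
We say that an axis satisfies \emph{positivity} if each of its decisions has probability at least $\epsilon$ of being negative, given everything else.
Table~\ref{tab} shows the answer.

\begin{table}[ht]
\centering
\caption{Order of the minimax error, divided by $\rho$. The sizes $\nu_1\le\nu_2\le\cdots$ are those of the axes that satisfy positivity. In every row, the canonical estimator can have bias $\rho$.}
\label{tab}
\begin{tabular}{lcc}
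\toprule
Axes with positivity & Arbitrary sizes & Common size $n$\\
\midrule
at most one & $1$ & $1$\\
two & $\nu_1^{-1/2}$ & $n^{-1/2}$\\
three & $(\nu_1\nu_3)^{-1/2}+(\nu_1^2\nu_2)^{-1/2}$ & $n^{-1}$\\
$k\ge4$ & Equation \eqref{eq:rate}, up to a logarithmic factor & $n^{-(k-1)/2}$\\
\bottomrule
\end{tabular}
\end{table}

On identification, we prove the lower bounds in Table~\ref{tab} in a strong form.
We construct two worlds in which the decisions and all observed population means coincide, while the ATTs differ by the stated amount.
Sampling more individuals from each cell therefore cannot improve these rates.

On estimation, we construct an estimator that attains the first three rows simultaneously.
It is consistent if \emph{any two} of the three axes satisfy positivity and grow, and it need not be told which two.
It attains the faster rate if all three do.
It has no error at all under parallel difference in trends, whatever the selection.
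The estimator removes one axis at a time.
Each removal leaves a problem of the same form with one axis fewer and a smaller array, so that the gains multiply.

\paragraph{Related literature.}
Recent work on triple differences covers covariates, staggered adoption and matching, under versions of parallel difference in trends \citep{akg,ortiz,hsieh,liu}.
\citet{ghanem} show how strongly parallel trends restricts selection.
Bounding the violation, as in \citet{manski} and \citet{rr23}, gives identified sets whose width is proportional to the bound; this corresponds to the first row of Table~\ref{tab}.
Our positivity condition is a one-sided version, with dependence allowed, of the hidden-bias model of \citet{rosenbaum}.
\citet{rr20} also work with fixed outcomes and unknown assignment probabilities, and \citet{bajari} study product assignments with known probabilities.

The closest work replaces parallel trends by overlap given latent variables, in two-way panels.
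\citet{athey} prove consistency in a smooth nonparametric factor model.
\citet{deaner} obtain root-$n$ inference under Lipschitz conditions, and \citet{ah} analyze synthetic control when past outcomes approximate the unobservables.
The second row of Table~\ref{tab} is a design-based relative of these results and of synthetic difference-in-differences \citep{sdid}.
Our contribution concerns three or more axes.
There, \citet{zhuang} proposes a synthetic triple difference, and \citet{bordino} estimate functionals of missing blocks under a Tucker model.
We know of no earlier result that gives a rate faster than $n^{-1/2}$ for a missing block of an unrestricted array under hidden selection, or the minimax rate for three axes.

Several of our tools are borrowed.
The weight updates are projected gradient steps \citep{kaczmarz,clw,zinkevich}, and their analysis is a product-design version of online-to-batch conversion \citep{ccg}.
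\citet{chen} connected synthetic control to online regression with arbitrary outcomes.
We use cross-fitting \citep{dml}, and the lower bound uses a one-sided form of the Lipschitz envelope of \citet{mcshane}.

\paragraph{Organization.}
Section~\ref{sec:setup} describes the design and the assumptions.
Section~\ref{sec:id} gives the limits of identification, and Section~\ref{sec:est} gives the estimators, first for triple differences and then for higher orders.
All proofs are in the Appendix.

\section{Problem Setting}\label{sec:setup}

\subsection{Triple Difference Setting}

There are groups $g\in\{0,\dots,n_G\}$, domains $d\in\{0,\dots,n_D\}$ and periods $t\in\{0,\dots,n_T\}$.
Binary \emph{decisions} $G_g$, $D_d$ and $T_t$ record whether a group is eligible, a domain adopts, and the policy is active in a period.
The treatment is $A_{g,d,t}=G_gD_dT_t$.
Level $0$ of each axis is a reference level, with $G_0=D_0=T_0=0$.

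Let $\mu^{(0)}_{g,d,t}$ and $\mu^{(1)}_{g,d,t}$ be the mean potential outcomes of a cell.
We condition on these arrays throughout, so the law of the decisions may depend on them in any way.
We observe the decisions and the cell means $\mu_{g,d,t}$.
Sampling within cells is treated in Section~\ref{sec:sample}.

\begin{assumption}[Consistency]\label{as:cons}
In every cell, $\mu=A\mu^{(1)}+(1-A)\mu^{(0)}$.
\end{assumption}

This excludes anticipation, carryover and spillover. For $g,d,t\ge1$, define
\[
(\Delta\mu)_{g,d,t}=\mu_{g,d,t}-\mu_{g,d,0}-\mu_{g,0,t}-\mu_{0,d,t}+\mu_{g,0,0}+\mu_{0,d,0}+\mu_{0,0,t}-\mu_{0,0,0},
\qquad M=\Delta\mu^{(0)}.
\]
Parallel difference in trends is the statement $M=0$. We allow any bounded violation.

\begin{assumption}[Bounded violation]\label{as:bound}
Every entry of $M$ lies in $[-\rho,\rho]$.
\end{assumption}

\subsection{Higher-Order Setting}

Further eligibility criteria lead to quadruple and higher differences, and one notation covers all of them.
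There are $k\ge2$ axes.
Axis $l$ has a reference level and levels $i\in[n_l]=\{1,\dots,n_l\}$, with decisions $Z_{l,i}\in\{0,1\}$.
A level is \emph{exposed} if its decision is $1$.
A cell $e=(e_1,\dots,e_k)$ has treatment $A_e=\prod_l Z_{l,e_l}$, and $\Delta$ is the $k$-fold difference from the reference levels.
Sums over $e$ run over the $N=n_1\cdots n_k$ cells that have no reference coordinate.

\begin{assumption}[Positivity on a set $\cO$ of axes]\label{as:pos}
For a given $\epsilon\in(0,1/2]$, every $l\in\cO$ and every $i\in[n_l]$,
\[
p(Z_{l,i}=0\mid \text{all other decisions})\ge\epsilon\quad\text{a.s.}
\]
\end{assumption}

Nothing is required of the other axes.
The treated share and the ATT are
\[
\pi=\frac1N\sum_e A_e,\qquad \tau=\frac1{N\pi}\sum_e A_e\big(\mu^{(1)}_e-\mu^{(0)}_e\big).
\]
Since $(\Delta\mu)_e=M_e+A_e(\mu_e^{(1)}-\mu_e^{(0)})$, the entry $M_e$ is observed whenever $A_e=0$, and
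\begin{equation}\label{eq:tau}
\tau=\frac{1}{N\pi}\Big(\sum_e A_e(\Delta\mu)_e-\theta\Big),\qquad \theta=\sum_e A_eM_e .
\end{equation}
The task is thus to estimate the sum $\theta$ of a missing block of $M$.
The canonical estimator replaces it by zero.

Let $\cM(\cO,\rho)$ be the set of outcome arrays and decision laws that satisfy Assumptions~\ref{as:cons}--\ref{as:pos}.
We study the minimax risk
\[
\mathcal R(\cO,\rho)=\inf_{\hat\tau}\ \sup_{\cM(\cO,\rho)}\ \E\big[\pi\,|\hat\tau-\tau|\big],
\]
where the loss is zero if $\pi=0$.
The loss equals $|\hat\theta-\theta|/N$, and is equivalent to $|\hat\tau-\tau|$ when the treated share is bounded below.

\subsection{Comparison with the Canonical Setting}

Assumption~\ref{as:pos} permits severe confounding.
Suppose that $M=\rho$ on cells whose coordinates all lie in the first halves of their axes, and $M=0$ elsewhere.
Expose each level in a first half independently with probability $1/2$, and no other level.
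Positivity then holds on every axis, and the canonical estimator errs by exactly $\rho$ however large the design.
Positivity also holds in any latent factor model, of any dimension or smoothness, in which the decisions are independent given the factors and outcomes, with probabilities at most $1-\epsilon$.

The assumption does have content.
It says that an exposed level could have been unexposed given all of its outcomes, which is demanding when there are many outcomes \citep{damour}.
It neither implies nor follows from $M=0$.
On the time axis it suits policies that switch on and off.
It fails on that axis for a policy that is switched on once and for all, in which case a third axis with positivity must come from a further eligibility criterion.
For this reason we allow $\cO$ to be any subset of the axes.

\section{Identification}\label{sec:id}

Let $q=|\cO|$, and let $\nu_1\le\dots\le\nu_q$ be the sizes of the axes in $\cO$.
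Set $r(\cO)=1$ if $q\le1$, and otherwise
\begin{equation}\label{eq:rate}
r(\cO)=\frac{1}{\sqrt{\nu_1\cdots\nu_q}}\ \max_{2\le j\le q}\sqrt{\frac{\nu_j}{\nu_1\cdots\nu_{j-2}}},
\end{equation}
where an empty product is $1$.
This is $\nu_1^{-1/2}$ for $q=2$, and $\max\{(\nu_1\nu_3)^{-1/2},(\nu_1^2\nu_2)^{-1/2}\}$ for $q=3$.

\begin{theorem}[Limits of identification]\label{thm:lower}
There is a constant $c_k>0$, depending only on $k$, such that the following holds for all sizes, all $\cO$ and all $\rho$.
Two mixtures of members of $\cM(\cO,\rho)$ can be coupled so that their observed data coincide almost surely, while their ATTs satisfy
\[
\E\big[\pi\,|\tau^+-\tau^-|\big]\ge 2c_k\,\rho\, r(\cO).
\]
Consequently, $\mathcal R(\cO,\rho)\ge c_k\,\rho\,r(\cO)$.
\end{theorem}

In the construction, the levels of the smallest axis carry hidden signs, and the array is noise multiplied by these signs.
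The other axes jointly select a block on which the noise is slightly positive.
Outside that block the noise remains exactly symmetric, so the signs of the exposed levels cannot be read from the data.
The main step is to show that this selection can be made strong enough without violating positivity.
This gives the term $j=2$ of \eqref{eq:rate}.
The other terms come from placing the same construction in a single slice of the array.

\section{Estimation}\label{sec:est}

We first describe a step that removes one axis, and then assemble the estimators from it.

\subsection{Removing One Axis}\label{sec:sweep}

Let $B$ be an array on a box $V_1\times\dots\times V_j$, where $j\ge2$ and $V_l\subseteq[n_l]$.
Write $\theta(B)$ for the sum of its entries whose $j$ coordinates are all exposed.
Call $B$ \emph{available} if its other entries can be computed from the data.
For $e\in V_1\times\dots\times V_{j-1}$, let $v_e=(B_{e,i})_{i\in V_j}$ be the fiber along the last axis.
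Define
\[
\cK=\big\{z\in\mathbb R^{V_j}:\ z_i=1\text{ if }Z_{j,i}=1,\quad -1/\epsilon\le z_i\le0\text{ if }Z_{j,i}=0\big\}.
\]
For $z\in\cK$, the number $v_e^\top z$ is the sum of the fiber over exposed levels, minus an imputation of that sum from unexposed levels.

A \emph{sweep} of an available array uses convex differentiable losses $\phi_f$ and a step size $\eta$.
Give every level in $V_1,\dots,V_{j-1}$ an independent fair label in $\{0,1\}$.
For each $c\in\{0,1\}^{j-1}$, proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Let $V_l^c$ be the levels of $V_l$ with label $c_l$, and let $S_l$ be the unexposed levels of $V_l$ with the other label.
\item For each $e\in V_1\times\dots\times V_{j-1}$, form the grid
\[
Q_e=(S_1\cup\{e_1\})\times\dots\times(S_{j-1}\cup\{e_{j-1}\}).
\]
Start from $z=(Z_{j,i})_{i\in V_j}$.
Visit, in lexicographic order, the points $f\in Q_e$ that precede $e$, and at each of them update
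\begin{equation}\label{eq:update}
z\leftarrow\Pi_{\cK}\big(z-\eta\,\phi_f'(v_f^\top z)\,v_f\big),
\end{equation}
where $\Pi_\cK$ is Euclidean projection. Call the result $z^e$.
\item Set $B^c_e=v_e^\top z^e$, and output the restriction of $B^c$ to $V^c=\prod_{l<j}V_l^c$.
\end{enumerate}
Every point of $Q_e$ other than $e$ has an unexposed coordinate, so its fiber is observed.
Hence $z^e$ can be computed, and the outputs are available.
The boxes $V^c$ form a partition, and therefore
\begin{equation}\label{eq:identity}
\theta(B)=I+\sum_c\theta\big(B^c|_{V^c}\big),\qquad
I=-\sum_c\sum_{e\in V^c}\Big(\prod_{l<j}Z_{l,e_l}\Big)\sum_{i:\,Z_{j,i}=0}z^e_iB_{e,i}.
\end{equation}
The imputation $I$ is computed from the data.
What remains is a fixed number of problems of the original form, with one axis fewer.

The grid $Q_e$ is the key to the method.
It does not change when the decisions of the levels $e_1,\dots,e_{j-1}$ change.
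By positivity, these levels had a fair chance of all belonging to the sets $S_l$, in which case $B_e^c$ would have been a residual of one observed online regression.
This controls the hidden residuals.
Since $Q_e$ includes fibers that share a level with $e$, the cost of learning the weights is spread over all the fibers.
That is what yields the sharp dependence on unequal sizes.

\subsection{Estimation in the Triple Difference Setting}

Let $k=3$, and order the axes so that $n_1\le n_2\le n_3$.
Use $\eta=1$ and $\phi_f(y)=y^2/(2\norm{v_f}_2^2)$, with $\phi_f=0$ if $v_f=0$.
\begin{enumerate}
\item Sweep $M$ to remove axis $3$.
For each $c$, do this in both lexicographic orders.
Let $M^{12}$ be the array $B^c$ obtained when axis $1$ varies slowest, and $M^{21}$ the one obtained when axis $2$ does.
Keep the array, together with its weights, that has the smaller observed loss
\[
L(B)=\sum_{e:\ e_1\in S_1\text{ or }e_2\in S_2}B_e^2 .
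\]
\item Sweep each of the four outputs to remove axis $2$.
\item Let $\hat\theta$ be the sum of the imputations $I$ from these five sweeps, and substitute it in \eqref{eq:tau} to obtain $\hat\tau$.
\end{enumerate}
The estimator takes $O(N^2)$ operations, and does not use $\rho$ or $\cO$.

\begin{theorem}[Simultaneous minimax optimality]\label{thm:triple}
There is a constant $C$, depending only on $\epsilon$, such that for all sizes, all $\rho\ge0$ and all $\cO\subseteq\{1,2,3\}$,
\[
c_3\,\rho\,r(\cO)\ \le\ \mathcal R(\cO,\rho)\ \le\ \sup_{\cM(\cO,\rho)}\E\big[\pi\,|\hat\tau-\tau|\big]\ \le\ C\rho\,r(\cO).
\]
\end{theorem}

Theorem~\ref{thm:triple} gives robustness to the identifying assumption itself.
In a growing design with a treated share bounded below, $\hat\tau$ is consistent if parallel difference in trends holds, or if positivity holds for groups and domains, or for groups and periods, or for domains and periods.
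With three axes of size $n$, the rate $n^{-1}$ is the square of the best rate that any method can guarantee from two of them.
If $\rho$ and $\cO$ are specified, Markov's inequality shows that $\hat\tau\pm C\rho\,r(\cO)/(\alpha\pi)$ has coverage at least $1-\alpha$.

\subsubsection{Panel Data and Repeated Cross-Sections}\label{sec:sample}

Suppose that each cell contributes a nonempty random sample of fixed size from its own population, drawn independently of the decisions.
With repeated cross-sections, the samples are independent across cells, and the populations may change composition arbitrarily.
With panel data, the same units are followed over time, and the samples are independent across pairs $(g,d)$.

\begin{corollary}\label{cor:sample}
Suppose that the potential outcomes lie in $[-1,1]$, that consistency holds for each unit, and that Assumption~\ref{as:pos} holds.
Compute $\hat\tau$ from the sample means.
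Then $\E[\pi|\hat\tau-\tau|]$ is at most $Cr(\cO)$ with repeated cross-sections, and at most $C\{r(\cO)+(n_Gn_D)^{-1/2}\}$ with panel data, where $C$ depends only on $\epsilon$.
\end{corollary}

With three axes of size $n$ that satisfy positivity, one observation per cell thus suffices for the rate $n^{-1}$ in either setting.

\subsection{Estimation in the Higher-Order Setting}

After two sweeps, the residuals may concentrate on a few cells, and the squared loss is no longer adequate.
We then clip the array before each sweep, and use a Huber loss that ignores small residuals.
Appendix~\ref{apx:high} gives the tuning.

\begin{theorem}[Higher-order differences]\label{thm:high}
For every $k$, all sizes, and any given $\cO$ and $\rho$, there is a polynomial-time estimator whose risk over $\cM(\cO,\rho)$ is at most $C\Lambda\rho\,r(\cO)$.
Here $C$ depends only on $k$ and $\epsilon$, $\Lambda=1$ if $q\le3$, and
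\[
\Lambda=\min\Big\{\sqrt{\nu_{q-1}/\nu_2},\ (\log 2N)^{(q-3)/2}\Big\}\qquad\text{if }q\ge4 .
\]
In particular, if positivity holds on $k$ axes of size $n$, the minimax risk is of exact order $\rho\,n^{-(k-1)/2}$.
\end{theorem}

\begin{remark}
Suppose that the decisions were independent with \emph{known} probabilities $p_{l,i}\le1-\epsilon$.
Put $\xi_{l,i}=(Z_{l,i}-p_{l,i})/(1-p_{l,i})$.
The weighting estimator $\hat\theta=-\sum_{e:A_e=0}M_e\prod_l\xi_{l,e_l}$ has error $\sum_eM_e\prod_l\xi_{l,e_l}$, a sum of uncorrelated terms.
Its risk is therefore $O(\rho\,n^{-k/2})$.
By Theorem~\ref{thm:high}, a confounded design with $k+1$ axes has the same guarantee.
In this sense, hidden selection costs one difference.
\end{remark}

\section{Conclusion}

We determined how accurately a triple difference design reveals the ATT when parallel difference in trends fails and selection is hidden.
The answer depends only on the size of the violation and the sizes of the axes that satisfy positivity.
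Two such axes give consistency, and each further axis improves the rate.
For three axes, one estimator is rate-optimal in all cases.

Some questions remain.
For four or more axes of very unequal sizes, our bounds differ by a logarithmic factor.
The lower bound for three or more axes uses dependent decisions, and we do not treat the smaller class of independent ones.
Our constants are not optimized in $\epsilon$, and we have no limit distribution, so short data-driven confidence intervals are a natural next step.

\clearpage
\appendix
\begin{center}\bfseries\Large Appendices\end{center}

Appendix~\ref{apx:aux} establishes the properties of a sweep, and Appendix~\ref{apx:proofs} proves the results of the main text.
Norms of arrays are entrywise.
The symbol $\lesssim$ hides constants that depend only on $k$ and $\epsilon$.

\section{Auxiliary Results}\label{apx:aux}

\paragraph{Conditioning.}
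An output $B^c|_{V^c}$ is determined by the input array, the labels, and the decisions of levels outside $V^c_1,\dots,V^c_{j-1}$.
This remains true after clipping, and after the choice between $M^{12}$ and $M^{21}$.
When we analyze a sweep, we condition on all earlier labels and on all decisions of levels outside its input box.
By induction, the input box and array are then fixed.
The labels are independent of the decisions, so Assumption~\ref{as:pos} still holds for the levels inside the box.
Expectations in the following lemmas refer to this conditional law.

\begin{lemma}[Balancing weights]\label{lem:oracle}
If $j\in\cO$, there is a random $\xi\in\cK$ such that, for every fixed $v$ with $\norm v_2\le s$, $s>0$, and every $a\ge0$,
\[
\E(v^\top\xi)^2\le \norm v_2^2/\epsilon,\qquad
\E\big(|v^\top\xi|-a\big)_+^2\le (s/\epsilon)^2\exp(-2\epsilon^2a^2/s^2).
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the probability that $Z_{j,i}=1$, given the decisions of the earlier levels of $V_j$.
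By iterated expectations, $p_i\le1-\epsilon$.
Put $\xi_i=(Z_{j,i}-p_i)/(1-p_i)$, so that $\xi\in\cK$.
The $\xi_i$ are martingale differences with conditional variances $p_i/(1-p_i)\le1/\epsilon$, which gives the first bound.
Their conditional ranges have length at most $1/\epsilon$, so the Azuma--Hoeffding inequality gives, for $u\ge0$,
\[
p(|v^\top\xi|>a+u)\le2\exp\{-2\epsilon^2(a^2+u^2)/s^2\}.
\]
Multiply by $2u$ and integrate over $u$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $c$, $e$, a set $J\subseteq\cO\cap[j-1]$ and a function $h\ge0$. Then
\[
\E\,h(B^c_e)\le(2/\epsilon)^{|J|}\,\E\big[h(B^c_e)\ind{e_l\in S_l\text{ for all }l\in J}\big].
\]
\end{lemma}

\begin{proof}
The entry $B^c_e$ is a function of $Q_e$ and the decisions on axis $j$.
It therefore does not depend on the label or the decision of any of the levels $e_l$.
For $l\in J$, the event $e_l\in S_l$ has probability at least $\epsilon/2$, given all other labels and decisions.
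Insert the indicators one at a time.
\end{proof}

A \emph{pass} over a grid applies \eqref{eq:update} at all of its points in lexicographic order, from the same starting value as in a sweep.
Let $y_f$ be the value of $v_f^\top z$ just before the update at $f$.
Thus $B^c_e$ equals $y_e$ in the pass over $Q_e$.

\begin{lemma}[Regret]\label{lem:regret}
For any set $R$ of consecutive points of a pass and any $\xi\in\cK$,
\begin{equation}\label{eq:regret}
\sum_{f\in R}\phi_f'(y_f)\,(y_f-v_f^\top\xi)\le\frac{n_j}{2\eta\epsilon^2}+\frac\eta2\sum_{f\in R}\phi_f'(y_f)^2\norm{v_f}_2^2 .
\end{equation}
If $\eta=1$ and $\phi_f(y)=y^2/(2\norm{v_f}_2^2)$, then, with $0/0=0$,
\begin{equation}\label{eq:kacz}
\sum_{f\in R}\frac{y_f^2}{\norm{v_f}_2^2}\le\frac{2n_j}{\epsilon^2}+4\sum_{f\in R}\frac{(v_f^\top\xi)^2}{\norm{v_f}_2^2}.
\end{equation}
\end{lemma}

\begin{proof}
Projection onto $\cK$ does not increase the distance to $\xi$. Hence an update from $z$ to $z'$ satisfies
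\[
\norm{z'-\xi}_2^2\le\norm{z-\xi}_2^2-2\eta\phi_f'(y_f)(y_f-v_f^\top\xi)+\eta^2\phi_f'(y_f)^2\norm{v_f}_2^2 .
\]
Summing over $R$ gives \eqref{eq:regret}, since $\cK$ has squared diameter at most $n_j/\epsilon^2$.
For the second claim, write $x_f=y_f/\norm{v_f}_2$ and $x_f^*=v_f^\top\xi/\norm{v_f}_2$.
Then \eqref{eq:regret} reads $\sum x_f^2\le n_j/\epsilon^2+2\sum x_fx_f^*$, and $2x_fx_f^*\le x_f^2/2+2(x_f^*)^2$.
\end{proof}

\section{Omitted Proofs}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, take $\rho=1$.
Set $\mu^{(1)}=0$, and set $\mu^{(0)}=0$ on cells with a reference coordinate.
Then $\mu^{(0)}=M$ on the other cells, and $\pi\tau=-\theta/N$.

A \emph{pair with gap $\delta$} consists of two laws of $(M,Z)$, indexed by $s\in\{+1,-1\}$, with two properties.
First, under each law the entries of $M$ lie in $[-1,1]$, and Assumption~\ref{as:pos} holds given $M$ with $\epsilon=1/2$.
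Second, the laws can be coupled so that $Z$ and the untreated entries of $M$ agree, and $\E(\theta^+-\theta^-)=2\delta$.
By iterated expectations, it suffices to verify positivity given any variables that determine $M$.

We construct a pair with gap at least $c_kNr(\cO)$.
This proves the first claim of the theorem.
The second follows from the triangle inequality, since an estimator takes the same value in the two worlds.

\medskip\noindent\textbf{Step 1: one axis.}
Draw the $Z_{1,i}$ independently from Bernoulli$(1/3)$.
Put $u_i=s$ if $Z_{1,i}=1$, and otherwise let $u_i$ be an independent fair sign.
Given $u$, the decisions are independent, and $Z_{1,i}=1$ has probability $1/2$ if $u_i=s$ and $0$ otherwise.
Thus $M=u$ is a pair on one axis with gap $n_1/3$.

\medskip\noindent\textbf{Step 2: several axes.}
Consider $q\ge2$ axes of sizes $n_1\le\dots\le n_q$, all with positivity.
In this step and the next, $N=n_1\cdots n_q$.
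Put $\beta=\gamma\sqrt{n_2/N}$, where $\gamma\in(0,1)$ will depend only on $q$.

Let $X\in\{\pm1\}^N$, and let $\sigma$ denote the decisions on axes $2,\dots,q$.
Let $\mathcal C(\sigma)$ be the set of cells whose coordinates $2,\dots,q$ are all exposed under $\sigma$.
Define
\[
H(\sigma)=\sum_{e\in\mathcal C(\sigma)}X_e,\qquad
F(\sigma)=\min_{\sigma'\le\sigma}\big\{\beta H(\sigma')+(\log2)\norm{\sigma-\sigma'}_1\big\},
\]
where $\sigma'$ ranges over binary vectors.
Let $P_0$ be the law under which $X$ is uniform and $\sigma$ is independent of $X$, with independent Bernoulli$(1/3)$ entries.
Draw $(X,\sigma)$ from the law $P$ with $dP/dP_0=e^{F}/\E_{P_0}e^F$.
Independently, draw the decisions on axis $1$ and the signs $u$ as in Step 1.
Put $M_e=u_{e_1}X_e$.

We check positivity given $(X,u)$.
Axis $1$ is covered by Step 1.
Changing an entry of $\sigma$ from $0$ to $1$ raises $F$ by at most $\log2$, because every earlier competitor $\sigma'$ remains feasible.
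The conditional odds of that entry are thus at most $\frac12\cdot2=1$.

To couple the two laws, draw the world $s=+1$, and obtain $M^-$ by negating the treated entries of $M^+$.
Then $M^-_e=u^-_{e_1}X'_e$.
Here $u^-$ negates $u$ at the exposed levels, and $X'$ negates $X$ at the cells $e\notin\mathcal C(\sigma)$ with $Z_{1,e_1}=1$.
Now $F(\sigma)$ depends only on the entries of $X$ in $\mathcal C(\sigma)$.
Given these entries, all decisions and $u$, the remaining entries of $X$ are therefore independent fair signs.
Replacing $X$ by $X'$ thus preserves the joint law, and $(M^-,Z)$ has the law of the world $s=-1$.
We have a pair with gap $\E\theta^+=\E_PH(\sigma)/3$.

\medskip\noindent\textbf{Step 3: the size of the gap.}
Let $P_1$ be the following law.
Draw $\sigma$ as under $P_0$, and then draw independent signs $X_e$, with mean $\beta$ on $\mathcal C(\sigma)$ and mean $0$ elsewhere.
We use $F\le\beta H$, the identity $\E_PF-\log\E_{P_0}e^F=\mathrm{KL}(P\|P_0)\ge0$, and Jensen's inequality, to get
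\[
\beta\,\E_PH\ \ge\ \log\E_{P_0}e^F\ \ge\ \E_{P_1}F-\mathrm{KL}(P_1\|P_0).
\]
A sign with mean $\beta$ has divergence $\sum_{m\ge1}\beta^{2m}/\{2m(2m-1)\}\le\beta^2\log2$ from a fair sign.
Also $\E_{P_1}|\mathcal C(\sigma)|=3^{1-q}N$. Hence
\begin{equation}\label{eq:gibbs}
\beta\,\E_PH\ge(1-\log2)\,3^{1-q}\beta^2N-\E_{P_1}(\beta H-F).
\end{equation}

To bound the last term, condition on $\sigma$.
For $\sigma'\le\sigma$, let $R_l$ be the set of levels of axis $l$ that $\sigma'$ switches off.
Classify each cell of $\mathcal C(\sigma)\setminus\mathcal C(\sigma')$ by the smallest $l$ with $e_l\in R_l$, and let $H_l$ be the sum of $X$ over class $l$.
Then $H(\sigma)-H(\sigma')=\sum_{l\ge2}H_l$.
The sum $H_l$ has at most $|R_l|N/n_l$ terms, and depends on $\sigma'$ only through $R_2,\dots,R_l$.
With $\kappa=(\log2)/q$, we get
\[
\beta H-F\le\sum_{l=2}^qW_l,\qquad
W_l=\max_{R_2,\dots,R_l}\big\{\beta H_l-\kappa(|R_2|+\dots+|R_l|)\big\}.
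\]
Put $\omega=\beta^2N/n_l\le\gamma^2$ and $\lambda=\kappa/(2\omega)$.
Suppose that $\gamma^2\le\kappa/4$, so that $\lambda\ge2$.
By Hoeffding's lemma,
\[
\E_{P_1}\big[e^{\lambda\beta H_l}\mid\sigma\big]\le\exp\{|R_l|\,\omega(\lambda+\lambda^2/2)\}\le\exp(\lambda\kappa|R_l|/2).
\]
Axes $2,\dots,l$ have at most $qn_l$ levels in total.
Bounding the maximum by a sum and applying Jensen's inequality gives
\[
\E_{P_1}W_l\le\frac{qn_l}{\lambda}\log\big(1+e^{-\lambda\kappa/2}\big)\le\frac{2q}{\kappa}\,e^{-\kappa^2/(4\gamma^2)}\,\beta^2N .
\]
Since $1-\log2>1/4$, a small enough $\gamma$, depending only on $q$, makes the right side of \eqref{eq:gibbs} at least $3^{1-q}\beta^2N/4$.
The gap is then at least
\begin{equation}\label{eq:gap}
\tfrac14\,3^{-q}\gamma\sqrt{n_2N}.
\end{equation}

\medskip\noindent\textbf{Step 4: adding axes.}
Suppose that we have a pair with gap $\delta$.
To add an axis $l$ without positivity, expose all of its levels and repeat the array along it.
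The gap becomes $n_l\delta$.

To add an axis $l$ with positivity, draw its decisions independently from Bernoulli$(1/3)$.
Put $s'=s$ if $Z_{l,1}=1$, and otherwise let $s'$ be a fair sign.
Draw the old array and the old decisions from the world $s'$.
Place this array at level $1$, and zeros at the other levels.
Positivity holds given $s'$ and the array, by the calculation of Step 1.
Use the old coupling when $Z_{l,1}=1$, and make the two worlds identical otherwise.
The gap becomes $\delta/3$.

Now let $|\cO|=q\ge2$, and let $j$ attain the maximum in \eqref{eq:rate}.
Apply \eqref{eq:gap} to the axes of sizes $\nu_{j-1},\dots,\nu_q$.
The gap is at least a constant times
\[
\sqrt{\nu_j\cdot\nu_{j-1}\nu_j\cdots\nu_q}=\nu_1\cdots\nu_q\,r(\cO).
\]
Adding the other axes gives a gap of at least $c_kNr(\cO)$.
If $q=1$, start from Step 1 instead.
If $q=0$, the model contains a model with $q=1$. \qed

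\subsection{Proof of Theorem~\ref{thm:triple}}

The first inequality is Theorem~\ref{thm:lower}, and the second holds by definition.
If $\rho=0$, then $\hat\theta=\theta=0$.
The weights do not change when $M$ is rescaled, so we may take $\rho=1$.

By \eqref{eq:identity}, $\theta-\hat\theta$ is a sum of eight terms $\theta(M'')$, where $M''$ is an output of a second sweep.
Fix one of them, and let $M'\in\{M^{12},M^{21}\}$ be the array from which it came.
It suffices to show that $\E\norm{M''}_1\lesssim Nr(\cO)$.
All weights are at most $1/\epsilon$ in absolute value, so we always have
\begin{equation}\label{eq:crude}
|M^{12}_e|,\ |M^{21}_e|\le n_3/\epsilon,\qquad \norm{M''}_1\le\sqrt{n_1n_2}\,\norm{M'}_2/\epsilon .
\end{equation}
This settles the case $|\cO|\le1$.

Next, consider any sweep whose axes $1,\dots,j$ all lie in $\cO$.
Apply Lemma~\ref{lem:transfer} with $J=[j-1]$.
All $e\in\prod_lS_l$ have the same grid $Q_e=\prod_lS_l$, so \eqref{eq:kacz} applies to the sum over these $e$.
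Take $\xi$ from Lemma~\ref{lem:oracle}, and enlarge the sum on the right of \eqref{eq:kacz} to all fibers. This gives
\begin{equation}\label{eq:normalized}
\E\sum_e\frac{(B_e^c)^2}{\norm{v_e}_2^2}\lesssim n_j+n_1\cdots n_{j-1}.
\end{equation}
If $\{1,2\}\subseteq\cO$, we can apply this conditionally to the second sweep.
The squared norms of its fibers sum to at most $\norm{M'}_2^2$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:second}
\E\norm{M''}_1\lesssim\sqrt{n_2}\ \E\norm{M'}_2 .
\end{equation}

\medskip\noindent\textbf{Case $\cO=\{1,2,3\}$.}
The fibers of $M$ have squared norm at most $n_3$.
Applying \eqref{eq:normalized} to both orders,
\[
\E\norm{M'}_2^2\le\E\norm{M^{12}}_2^2+\E\norm{M^{21}}_2^2\lesssim n_3(n_3+n_1n_2).
\]
By \eqref{eq:second}, $\E\norm{M''}_1\lesssim n_3\sqrt{n_2}+n_2\sqrt{n_1n_3}\le2Nr(\cO)$.

\medskip\noindent\textbf{Case $\cO=\{1,2\}$.}
By \eqref{eq:crude}, $\norm{M'}_2\lesssim n_3\sqrt{n_1n_2}$.
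By \eqref{eq:second}, $\E\norm{M''}_1\lesssim N/\sqrt{n_1}$.

\medskip\noindent\textbf{Case $\cO=\{1,3\}$.}
We first bound $M^{21}$.
Fix a level $d$ of axis $2$.
The points $(i,d)$ with $i\in S_1$ share the grid $S_1\times(S_2\cup\{d\})$, and they are consecutive when axis $2$ varies slowest.
Lemma~\ref{lem:transfer} with $J=\{1\}$, inequality \eqref{eq:kacz} and Lemma~\ref{lem:oracle} give $\E\sum_i(M^{21}_{i,d})^2\lesssim n_3(n_3+n_1)$.
Summing over $d$,
\begin{equation}\label{eq:good}
\E\norm{M^{21}}_2^2\lesssim n_2n_3^2 .
\end{equation}

We next bound $M^{12}$ on the event that it is selected.
Put $b=n_2n_3^2/\epsilon^2$ and $w_i=b^{-1}\sum_d(M^{12}_{i,d})^2$, which lies in $[0,1]$ by \eqref{eq:crude}.
Let $\mathcal F_i$ be generated by the labels and decisions on axes $2$ and $3$, and by those of levels $1,\dots,i$ of axis $1$.
Since axis $1$ varies slowest, $w_i$ is $\mathcal F_{i-1}$-measurable.
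Moreover, $p(i\in S_1\mid\mathcal F_{i-1})\ge\epsilon/2$, and $1-e^{-w}\ge w/2$ on $[0,1]$. Therefore
\[
\E\big[e^{-w_i\ind{i\in S_1}}\mid\mathcal F_{i-1}\big]\le e^{-\epsilon w_i/4}.
\]
It follows that $\Xi=\frac\epsilon4\sum_iw_i-\sum_{i\in S_1}w_i$ satisfies $\E\,\Xi_+\le\E e^\Xi\le1$. By the definition of $\Xi$,
\[
\norm{M^{12}}_2^2\le(4/\epsilon)\big\{L(M^{12})+b\,\Xi_+\big\}.
\]
If $M^{12}$ is selected, then $L(M^{12})\le L(M^{21})\le\norm{M^{21}}_2^2$.
Together with \eqref{eq:good}, this gives $\E\norm{M'}_2^2\lesssim n_2n_3^2$.
By \eqref{eq:crude}, $\E\norm{M''}_1\lesssim N/\sqrt{n_1}$.

\medskip\noindent\textbf{Case $\cO=\{2,3\}$.}
The preceding case did not use $n_1\le n_2$.
Exchanging axes $1$ and $2$ in its analysis of the first sweep gives $\E\norm{M'}_2^2\lesssim n_1n_3^2$.
By \eqref{eq:crude}, $\E\norm{M''}_1\lesssim N/\sqrt{n_2}$. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

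Condition on the potential outcomes of the sampled units.
This does not change the law of the decisions.
Theorem~\ref{thm:triple}, with $\rho=8$, bounds the error relative to the ATT $\tilde\tau$ formed from the sample means.
Next, $\pi(\tilde\tau-\tau)=N^{-1}\sum_eA_e\zeta_e$, where the sampling errors $\zeta_e$ have mean zero, are bounded by $4$, and are independent of the decisions.
The standard deviation of this sum is at most $4N^{-1/2}\le4r(\cO)$ with repeated cross-sections, and at most $4(n_Gn_D)^{-1/2}$ with panel data. \qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{apx:high}

If $q\le1$, take $\hat\theta=0$.
Otherwise, condition on the decisions on the axes outside $\cO$, and sum $M$ over their exposed levels.
The resulting array is available, has the same $\theta$, and is bounded by $\rho N/(\nu_1\cdots\nu_q)$.
We may therefore assume that $\cO=[k]$, $n_1\le\dots\le n_k$ and $\rho>0$.
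Write $r=r(\cO)$, and note that
\begin{equation}\label{eq:Nr}
(Nr)^2=\max_{2\le j\le k}\ n_{j-1}\,n_j^2\,n_{j+1}\cdots n_k .
\end{equation}

\medskip\noindent\textbf{The estimator.}
We choose below a scale $E>0$ and thresholds $a_1,\dots,a_k\ge0$, with $a_1=0$ and $a_k=1/E$.
Divide $M$ by $\rho E$, so that its entries are at most $a_k$ in absolute value.
For $y\ge0$, define the Huber function
\[
h_n(y)=\tfrac n2\min(y,1/n)^2+(y-1/n)_+ .
\]
It satisfies
\begin{equation}\label{eq:huber}
y-\tfrac1{2n}\le h_n(y)\le\tfrac n2y^2,\qquad h_n'(y)^2\le\min\{1,\,2n\,h_n(y)\}.
\end{equation}
Put $\psi_j(y)=h_{n_j}\big((|y|-a_j)_+\big)$, which is convex and differentiable.
For an array $B$ with $j$ axes, put $\Psi_j(B)=\sum_e\psi_j(B_e)$.

For $j=k,\dots,2$, treat each current array $B$ as follows.
Clip its entries at $\pm(a_j+1/n_j)$, and sweep the result with $\phi_f=\psi_{j-1}$ and $\eta=n_j$.
Let $\hat\theta$ be the sum of all the imputations.

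We claim that $\E|\hat\theta-\theta|\lesssim1$ on the new scale, provided that every $j\ge2$ with $a_j>0$ satisfies
\begin{equation}\label{eq:conditions}
n_{j-1}n_j^2a_j^2\le\frac14,\qquad
n_{j-1}\,(n_1\cdots n_j)\,a_j^2\,\exp\Big(-\frac{2\epsilon^2a_{j-1}^2}{n_ja_j^2}\Big)\le1 .
\end{equation}
On the original scale, the risk is then $\lesssim\rho E/N$.

\medskip\noindent\textbf{One step.}
Fix an input $B$ with $j$ axes, and write $\Psi=\Psi_j(B)$ and $\psi=\psi_{j-1}$.
By the definition of $h_{n_j}$, clipping changes $\theta(B)$ by at most $\Psi$.
By the same definition, the clipped array can be written as $U+W$ with
\[
\norm U_\infty\le a_j,\qquad\norm W_2^2\le2\Psi/n_j .
\]
Denote the fibers of $U$ and $W$ by $U_f$ and $W_f$, so that $\norm{v_f}_2^2\le2n_ja_j^2+2\norm{W_f}_2^2$.
Consider the pass over $S=\prod_{l<j}S_l$.
By \eqref{eq:huber} and the first condition in \eqref{eq:conditions},
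\[
\frac\eta2\sum_{f\in S}\psi'(y_f)^2\norm{v_f}_2^2
\le2n_{j-1}n_j^2a_j^2\sum_{f\in S}\psi(y_f)+n_j\norm W_2^2
\le\frac12\sum_{f\in S}\psi(y_f)+2\Psi .
\]
Take $\xi$ from Lemma~\ref{lem:oracle}. Convexity of $\psi$ and \eqref{eq:regret} give
\[
\frac12\sum_{f\in S}\psi(y_f)\le\sum_{\text{all }f}\psi(v_f^\top\xi)+\frac1{2\epsilon^2}+2\Psi .
\]
By \eqref{eq:huber},
\[
\psi(v_f^\top\xi)\le n_{j-1}\big(|U_f^\top\xi|-a_{j-1}\big)_+^2+n_{j-1}(W_f^\top\xi)^2 .
\]
Sum over $f$ and take expectations.
The first term vanishes if $a_j=0$.
Otherwise it contributes at most $\epsilon^{-2}$, by Lemma~\ref{lem:oracle} with $s^2=n_ja_j^2$ and the second condition in \eqref{eq:conditions}.
The second term contributes at most $n_{j-1}\norm W_2^2/\epsilon\le2\Psi/\epsilon$.
Lemma~\ref{lem:transfer} with $J=[j-1]$ now yields
\[
\E\,\Psi_{j-1}(B^c)\lesssim1+\Psi_j(B).
\]

We have $\Psi_k(M)=0$.
By induction, every array $B$ with $j$ axes that the procedure produces satisfies $\E\Psi_j(B)\lesssim1$.
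The number of these arrays depends only on $k$.
By \eqref{eq:identity}, $\theta-\hat\theta$ is the sum of the clipping errors and of $\theta(B)$ over the final arrays, which have one axis.
Each final array satisfies $|\theta(B)|\le\norm B_1\le\Psi_1(B)+1/2$, by \eqref{eq:huber} and $a_1=0$.
This proves the claim.

\medskip\noindent\textbf{First tuning.}
Take $a_j=0$ for $j<k$, and $E^2=4n_{k-1}(n_k^2+N)$.
Then \eqref{eq:conditions} holds.
The terms $j=k$ and $j=2$ of \eqref{eq:Nr} give $E^2\le4(Nr)^2(1+n_{k-1}/n_2)$.
This proves the theorem for $k\le3$, and gives the factor $\sqrt{n_{k-1}/n_2}$ for $k\ge4$.

\medskip\noindent\textbf{Second tuning.}
For $k\ge4$, put $\lambda=\epsilon^{-1}\sqrt{\log2N}\ge1$, and take
\[
E=2\lambda^{k-3}Nr,\qquad a_1=a_2=0,\qquad a_j=\lambda^{k-j}\sqrt{n_{j+1}\cdots n_k}\,/E\quad(3\le j\le k).
\]
The first condition in \eqref{eq:conditions} follows from \eqref{eq:Nr}.
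For $j\ge4$, the exponential in the second condition equals $(2N)^{-2}$, and the factor before it is at most $N/4$ by the first condition.
For $j=3$, the left side of the second condition equals $n_2N/\{4(Nr)^2\}\le1/4$.
This gives the factor $(\log2N)^{(k-3)/2}$.

Use the tuning with the smaller $E$.
When all sizes equal $n$, we have $r=n^{-(k-1)/2}$ and $\Lambda\le1$, and Theorem~\ref{thm:lower} supplies the matching lower bound. \qed

\end{document}
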